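# A Short Proof of Local Exponential Consensus on Lie Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Seshan, Banavar and Mahindrakar showed that consensus is locally exponentially stable for the first- and second-order Laplacian flows on a Lie group with a bi-invariant metric, over any connected undirected graph. We prove this theorem from Taylor's formula and one differential inequality, treating both orders at once. The proof needs only a left-invariant metric and an inversion-symmetric potential with a non-degenerate minimum at the identity. Two supplements use stronger hypotheses. For polar Morse potentials on compact groups, convergence on trees is almost global. For a bi-invariant metric and a conjugation-invariant potential, synchronous solutions are locally exponentially stable, up to translation, when their errors lie in a small neighborhood of the identity that is independent of the graph. An example on $SU(2)$ shows that invertibility of the gradient map on that neighborhood is not sufficient.

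## 1 Introduction

Vehicle formations, oscillator networks and groups of spacecraft all require agents to agree on a configuration using information from their neighbors. In Euclidean space the Laplacian flow achieves this [3], and on the circle its counterpart is the Kuramoto model [4]. Both can be pictured as networks of springs, and this picture extends to curved spaces [5, 6].

Seshan, Banavar and Mahindrakar [1], building on [2], formulated such flows on Lie groups with a bi-invariant metric, using potentials that they call $G$-polar Morse functions. We take as their main theorem the local exponential stability of consensus, for both orders and every connected weighted undirected graph. Their proof derives adjoint identities for the gradient, computes the Jacobian block by block, and factors it through an incidence matrix. It then applies the centre manifold theorem, and reaches the second order by a further spectral argument.

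Several related results are known. Ryoo [7] proves exponential synchronization on arbitrary Lie groups for first-order agents with all-to-all coupling. DeVille [8] studies first-order networks on matrix groups by linearization. Krishna, Khorrami and Tzes [9] remove bi-invariance and obtain asymptotic stability of a second-order protocol on trees. Colombo et al. [10, Theorem 6.3] prove local stability of the consensus set for damped agents on $SO(3)$ over connected graphs.

Optimization theory suggests another route. Non-degeneracy normal to a manifold of minima gives the Polyak–Łojasiewicz inequality [11], which gives exponential convergence of damped motion in flat spaces [12, 13]. One would still have to verify the non-degeneracy and transfer the second step to a curved space.

The argument below uses none of these results, although its ingredients are classical. Factoring out a common translation is standard (see [14]), and the comparison of the potential with a squared distance is used on $SO(3)$ in [10]. Our Lyapunov function is a completed-square form of the modified energy of Haraux and Jendoubi [15], and a similar square appears in [16]. The contributions are as follows.

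1. The main theorem of [1] is proved under weaker hypotheses, with one lemma and one computation for both orders (Theorem 2). There is no linearization of the flow, spectral analysis or invariant manifold.
2. The almost global result of [1] for trees, with a compact group and a polar Morse potential, is recovered (Corollary 3).
3. The stability of cohesive synchronous solutions asserted in [1] is proved under the symmetry hypotheses made there, for a sufficiently small neighborhood independent of the graph (Theorem 5). In [1] the neighborhood is described as one on which the gradient map is bijective. Every connected neighborhood on which that map is a diffeomorphism works for Abelian groups, but this fails on $SU(2)$ (Section 5.3).

The proof of the main theorem is complete in Sections 4.2 and 4.3.

## 2 Mathematical Preliminaries

### 2.1 Graph Theoretic Preliminaries

There are $n\ge2$ agents, with weights $a_{ij}=a_{ji}\ge0$ and $a_{ii}=0$. A pair $(i,j)$ is an edge if $a_{ij}>0$. The graph is always assumed connected.

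### 2.2 Geometric and Group Theoretic Preliminaries

Let $G$ be a connected Lie group with identity $e$ and Lie algebra $\mathfrak g$. It carries a left-invariant Riemannian metric with distance $d$. Such a metric is complete, so closed balls are compact. We give $G^n$ the product metric and write $\nabla$ for the Levi-Civita connection. The disagreement of $g=(g_1,\dots,g_n)$ is

$$\rho(g)=\max_i d(g_1,g_i).$$

Up to constant factors, this is the distance from $g$ to the consensus set $\{g_1=\dots=g_n\}$.

We write $X\lesssim Y$ if $X\le cY$ for a constant $c$ depending only on the group, metric, potential, weights and gains. We write $X\asymp Y$ if $X\lesssim Y\lesssim X$.

### 2.3 Review of Standard Stability Results

The following facts are used only in Sections 4.4 and 5.

**Theorem 1** [17, 18]. *Consider a smooth vector field on a manifold.*

1. *If all eigenvalues of the linearization at an equilibrium have negative real part, the equilibrium is locally exponentially stable.*
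2. *If some eigenvalue has positive real part, the equilibrium is unstable, and the points whose trajectories converge to it form a set of measure zero.*
3. *(LaSalle) If a smooth function is non-increasing along the flow, each relatively compact forward trajectory approaches the largest invariant set on which its derivative vanishes.*

## 3 The Class of Potentials

**Definition 1.** A smooth function $V:G\to\mathbb R$ is *admissible* if

- $V(g^{-1})=V(g)$ for all $g$;
- $V(e)=0$, $dV_e=0$, and the Hessian $H:\mathfrak g\to\mathfrak g$ of $V$ at $e$ is positive definite.

Every $G$-polar Morse function of [1] is admissible, since it is inversion symmetric and has a non-degenerate minimum at $e$, normalized to zero. The potentials $\frac12\|x\|^2$ on $\mathbb R^N$ and $1-\cos\theta$ on the circle give the Laplacian flow and the Kuramoto model.

The function $\operatorname{Re}\operatorname{tr}(I-R)=\frac12\|I-R\|_{\rm Frob}^2$ is admissible on every closed connected subgroup of $U(N)$. Here the weaker hypothesis is useful: on $SO(3)$ this function is not Morse, because every half-turn is a maximum.

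## 4 Consensus on Lie Groups

### 4.1 The Protocol

Fix an admissible $V$ and gains $k_P,k_D>0$. Let $\operatorname{grad}^i$ denote the gradient in the variable $g_i$. The first- and second-order Laplacian flows of [1] are

$$\dot g_i=-k_P\sum_j a_{ij}\operatorname{grad}^i V(g_j^{-1}g_i),\tag{1}$$

$$\nabla_{\dot g_i}\dot g_i=-k_P\sum_j a_{ij}\operatorname{grad}^i V(g_j^{-1}g_i)-k_D\dot g_i.\tag{2}$$

### 4.2 Energy and the Gradient Formulation

Set $(m,\kappa)=(0,k_P)$ for (1), and $(m,\kappa)=(1/k_D,\,k_P/k_D)$ for (2). Define

$$F(g)=\kappa\sum_{i<j}a_{ij}V(g_j^{-1}g_i),\qquad f=\operatorname{grad}F,\qquad v=\dot g.$$

Each term $a_{ij}V(g_j^{-1}g_i)$ is symmetric in $i$ and $j$. Both flows therefore take the form

$$m\nabla_v v+v+f=0.\tag{3}$$

The lemma says that, near consensus, the whole network behaves like one linear spring stretched by $\rho$.

**Lemma 1.** *There are $r,B>0$ such that, on $\Omega=\{\rho\le r\}$,*

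$$F\asymp\rho^2,\qquad \|f\|\asymp\rho,\qquad \|\nabla_u f\|\le B\|u\|\ \text{ for every tangent vector }u.$$

**Proof:** A common left translation of the agents is an isometry that preserves $F$ and $\rho$, so we may assume $g_1=e$. The points of $\Omega$ with $g_1=e$ form a compact set, which gives $B$.

For small $r$, write $g_i=\exp x_i$, with $x_1=0$ and $\|x\|\asymp\rho$. Since $g_j^{-1}g_i=\exp\big(x_i-x_j+O(\|x\|^2)\big)$, Taylor's formula gives

$$F=Q(x)+O(\|x\|^3),\qquad Q(x)=\frac\kappa2\sum_{i<j}a_{ij}\langle H(x_i-x_j),x_i-x_j\rangle .$$

If $Q(x)=0$, then $x_i=x_j$ on every edge, so $x=0$ because the graph is connected and $x_1=0$. Thus $Q\asymp\|x\|^2$, and $F\asymp\rho^2$ for small $r$.

The curve $s\mapsto(\exp sx_i)_i$ has speed $\|x\|$. Differentiating $F$ along it at $s=1$ gives

$$\|f\|\,\|x\|\ge 2Q(x)+O(\|x\|^3)\gtrsim\|x\|^2$$

for small $r$. Conversely, $\|f\|\lesssim\|x\|$ because $f$ is smooth and vanishes at $x=0$. ∎

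### 4.3 Local Exponential Stability of the Consensus Solution

Along a solution, put $\sigma=\rho(g)+\|v\|$. For the first-order flow $v=-f$, so $\sigma\asymp\rho$ on $\Omega$.

**Theorem 2 (Main theorem).** *Let $G$ carry a left-invariant metric, let $V$ be admissible, and let the graph be undirected and connected. There are $\delta,\beta,C>0$ with the following property. Every solution of (1) or (2) with $\sigma(0)<\delta$ exists for all $t\ge0$, and there is $g_\infty\in G$ such that*

$$\max_i d(g_i(t),g_\infty)+\|v(t)\|\le C\,\mathrm e^{-\beta t}\sigma(0).$$

**Proof:** The energy alone dissipates only through the velocity, so we add to it the square of the net force. Put

$$\mathcal E=F+\tfrac m2\|v\|^2,\qquad p=v+f=-m\nabla_vv,\qquad W=(1+m^2B^2)\,\mathcal E+m\|p\|^2 .$$

While $g(t)\in\Omega$, equation (3) gives

$$\dot{\mathcal E}=\langle f+m\nabla_vv,\,v\rangle=-\|v\|^2,$$

$$\frac{d}{dt}\,m\|p\|^2=-2\|p\|^2+2m\langle p,\nabla_vf\rangle\le-\|p\|^2+m^2B^2\|v\|^2 .$$

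These include the case $m=0$, in which $p=0$. Combining them,

$$\dot W\le-\|v\|^2-\|p\|^2.\tag{4}$$

By Lemma 1,

$$\|v\|^2+\|p\|^2\asymp\|v\|^2+\|f\|^2\asymp\sigma^2 .$$

Also $\mathcal E\asymp\sigma^2$, by Lemma 1 if $m>0$, and because $F\asymp\rho^2\asymp\sigma^2$ if $m=0$. Hence $W\asymp\sigma^2$, and (4) yields $\dot W\le-2\beta W$ for some $\beta>0$. Consequently there is $C_1\ge1$ such that

$$\sigma(t)\le C_1\mathrm e^{-\beta t}\sigma(0)\tag{5}$$

for as long as the solution stays in $\Omega$.

Take $\delta=r/C_1$. Then (5) prevents $\rho$ from reaching $r$ and bounds the speed. By completeness the solution exists for all $t\ge0$, and (5) holds throughout. The speed is integrable, so $g_1(t)$ has a limit $g_\infty$, and

$$d(g_i(t),g_\infty)\le\rho(g(t))+\int_t^\infty\|v\|\,d\tau\le C_1(1+\beta^{-1})\,\mathrm e^{-\beta t}\sigma(0).$$

Together with (5), this proves the theorem. ∎

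### 4.4 Trees

An admissible $V$ is *polar Morse* if all its critical points are non-degenerate and the Hessian has a negative eigenvalue at each of them other than $e$. The next proof is the usual argument for dissipative mechanical systems [19], applied to the edge errors.

**Corollary 3.** *Let $G$ be compact, let $V$ be admissible and polar Morse, and let the graph be a tree. From almost every initial state, the solution of (1) or (2) converges exponentially to a consensus point.*

**Proof:** On a tree, $g_1$ and the $n-1$ edge errors $g_j^{-1}g_i$, $i<j$, identify $G^n$ with $G\times G^{n-1}$. By left invariance, the flow descends to the edge errors, together with the left-translated velocities if $m>0$.

In these variables $F$ is a positive combination of copies of $V$, one on each factor. The reduced flow therefore has finitely many equilibria. The energy $\mathcal E$ is proper on the reduced space and satisfies $\dot{\mathcal E}=-\|v\|^2$. By Theorem 1(3) and the connectedness of limit sets, each reduced trajectory converges to an equilibrium.

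At an equilibrium with an edge error other than $e$, the Hessian of $F$ has an eigenvalue $-\mu<0$. The linearization of (3) then has an eigenvalue $s>0$ with $ms^2+s=\mu$. This eigenvalue survives the reduction, since the discarded directions have eigenvalue zero. By Theorem 1(2) and Fubini's theorem, the initial states attracted to such equilibria form a null set. From every other initial state $\sigma\to0$, and Theorem 2 applies. ∎

## 5 Synchronization on Lie Groups

In this section the metric is bi-invariant and $V$ is admissible. As in [1], we also assume that the left and right translates of the gradient to $\mathfrak g$ agree:

$$\phi(g):=g^{-1}\operatorname{grad}_gV=(\operatorname{grad}_gV)\,g^{-1}.$$

Given natural velocities $w_i\in\mathfrak g$ with mean $\bar w$, the protocol is

$$g_i^{-1}\dot g_i=w_i-k_P\sum_ja_{ij}\,\phi(g_j^{-1}g_i).\tag{6}$$

### 5.1 Synchronization Notions

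**Lemma 4.** *The function $V$ is conjugation invariant, and*

$$\phi(hgh^{-1})=\operatorname{Ad}_h\phi(g),\qquad\phi(g^{-1})=-\phi(g).$$

**Proof:** Both $V(g\exp sX)$ and $V(\exp(sX)g)$ have derivative $\langle\phi(g),X\rangle$ at $s=0$, for every $g$. So $V$ is constant along the curves $\exp(sX)g\exp(-sX)$, and it is conjugation invariant because $G$ is connected. The two identities follow by differentiating

$$V(hg\exp(sX)h^{-1})=V(g\exp sX),\qquad V(g^{-1}\exp sX)=V(\exp(-sX)g).\qquad∎$$

A solution is *synchronous* if its left velocities $g_i^{-1}\dot g_i$ agree at all times. Summing (6) over $i$ shows that their common value is $\bar w$. The solution is thus $\gamma_i\exp(t\bar w)$ for some $\gamma\in G^n$.

We call it *$U$-cohesive* if every $\gamma_j^{-1}\gamma_i$ lies in $U$. We call it *locally exponentially stable* if there are $C,\beta>0$ such that every solution starting close enough to $\gamma$ satisfies, for some $c\in G$,

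$$\max_i d\big(g_i(t),\,c\gamma_i\exp(t\bar w)\big)\le C\mathrm e^{-\beta t}\max_i d(g_i(0),\gamma_i).$$

The translation $c$ must be allowed, since left translates of a synchronous solution are synchronous.

Substituting a synchronous solution in (6) and using Lemma 4 gives $\operatorname{Ad}_{\exp(-t\bar w)}(w_i-\bar w)=w_i-\bar w$ for all $t$. In particular, synchrony requires $[\bar w,w_i]=0$, however small the differences $w_i-\bar w$ may be.

It follows that the substitution $g_i\mapsto g_i\exp(-t\bar w)$ turns (6) into the same equation with $w_i$ replaced by $w_i-\bar w$. This substitution preserves distances. In studying stability we may therefore assume that $\bar w=0$ and that $\gamma$ is an equilibrium.

### 5.2 Local Exponential Stability of Synchronization

**Theorem 5.** *Under the hypotheses of this section, there is a neighborhood $U$ of $e$, depending only on $G$, its metric and $V$, with the following property. For every connected graph, every $k_P>0$ and all natural velocities, each $U$-cohesive synchronous solution of (6) is locally exponentially stable.*

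*If $G$ is Abelian, $U$ may be any connected open neighborhood of $e$ that $\phi$ maps diffeomorphically onto its image.*

The proof uses the classical numerical range bound for the eigenvalues of a product [20].

**Proof:** Define a linear map of $\mathfrak g$ by

$$N(g,h)X=\frac{d}{ds}\Big|_{s=0}\phi\big(h^{-1}\exp(sX)\,g\big).$$

Then $N(e,e)=H$, and Lemma 4 gives $N(g,h)=N(h,g)$.

Let $\Sigma=\{\lambda\in\mathbb C:|\operatorname{Im}\lambda|<\operatorname{Re}\lambda\}$. Call a map $M$ *sectorial* if $z^*Mz\in\Sigma$ for every non-zero $z\in\mathfrak g\otimes\mathbb C$. This condition is open, is preserved by sums, and holds for symmetric positive definite maps. Choose $U$ so that $\operatorname{Ad}_g^{-1}$ and $N(g,h)$ are sectorial for all $g,h\in U$.

Translate so that $\gamma_1=e$. Then every $\gamma_i$ lies in $U$, so the maps $S_i=\operatorname{Ad}_{\gamma_i}^{-1}$ and $N_{ij}=N(\gamma_i,\gamma_j)$ are sectorial. The same is true for the neighborhoods allowed in the Abelian case. There $S_i=I$, and $N_{ij}$ is the Hessian of $V$ at $\gamma_j^{-1}\gamma_i$. That Hessian is invertible on the connected set $U$ and positive definite at $e$, hence positive definite on $U$.

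In the coordinates $g_i=\exp(\eta_i)\gamma_i$, the linearization of (6) is $\dot\eta=J\eta$, where

$$S_i(J\eta)_i=-k_P\sum_ja_{ij}N_{ij}(\eta_i-\eta_j).\tag{7}$$

We complexify, and let $\Delta$ be the space of vectors with all components equal. Then $J\Delta=0$. Since $N_{ij}=N_{ji}$ and the graph is connected, every $z\notin\Delta$ satisfies

$$-\sum_iz_i^*S_i(Jz)_i=k_P\sum_{i<j}a_{ij}(z_i-z_j)^*N_{ij}(z_i-z_j)\in\Sigma.\tag{8}$$

The relative positions $g_1^{-1}g_i$ obey an autonomous system, whose linearization is the map induced by $J$ modulo $\Delta$. Let $s$ be an eigenvalue of that map, so that $J\eta-s\eta\in\Delta$ for some $\eta\notin\Delta$. Then $u=J\eta$ satisfies $Ju=su$, and $u\ne0$ by (8).

Summing (7) gives $\sum_iS_iu_i=0$. As $\sum_iS_i$ is sectorial, and hence injective, this forces $u\notin\Delta$. Now (8) with $z=u$ exhibits $-s$ as a quotient of two elements of $\Sigma$. Therefore $\operatorname{Re}s<0$.

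By Theorem 1(1), the relative positions converge exponentially to the $\gamma_i$. The left velocities are smooth functions of the relative positions and vanish at the equilibrium, so they decay exponentially too. Integrating the speed of $g_1$, as in Theorem 2, gives the limit $c$ and the required estimate. ∎

### 5.3 An Unstable Cohesive Solution on $SU(2)$

View $SU(2)$ as the unit quaternions with the round metric, and take $V(q)=1-\operatorname{Re}q$. This potential is $G$-polar Morse in the sense of [1], with critical set $\{\pm1\}$. The map $\phi(q)=\operatorname{Im}q$ is a diffeomorphism from the hemisphere $U=\{\operatorname{Re}q>0\}$ onto the open unit ball.

Consider the tree with two adjacent hubs, each carrying five leaves, with unit weights and $k_P=1$. Place the hubs at $\zeta=\exp(\mathbf i\pi/3)$ and the leaves at $1$. Give the hubs natural velocity $\frac{5\sqrt3}{2}\mathbf i$ and the leaves natural velocity $-\frac{\sqrt3}{2}\mathbf i$. This configuration is an equilibrium of (6), and its errors $1,\zeta,\zeta^{-1}$ all lie in $U$.

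Take perturbations $\eta_i=y_i\mathbf j$ with $y_i\in\mathbb C=\mathbb R+\mathbb R\mathbf i$. Using $\mathbf j\gamma_i=\gamma_i^{-1}\mathbf j$, equation (7) becomes

$$\dot y_i=-\sum_ja_{ij}\,\gamma_i\gamma_j^{-1}(y_i-y_j).$$

Assign the value $b$ to one hub and $\ell$ to its leaves, and the values $-b$ and $-\ell$ to the other half of the tree. This subspace is invariant, and on it

$$\frac{d}{dt}\begin{pmatrix}\ell\\ b\end{pmatrix}=\begin{pmatrix}-\zeta^{-1}&\zeta^{-1}\\ 5\zeta&-5\zeta-2\end{pmatrix}\begin{pmatrix}\ell\\ b\end{pmatrix}.$$

The determinant is $2\zeta^{-1}$ and the trace is $-(\zeta^{-1}+5\zeta+2)$. The eigenvalues $s_1,s_2$ therefore satisfy

$$\operatorname{Re}\Big(\frac1{s_1}+\frac1{s_2}\Big)=-\frac12\operatorname{Re}\big(1+5\zeta^2+2\zeta\big)=\frac14 .$$

One of them has positive real part, and being non-zero it persists modulo $\Delta$. By Theorem 1(2), the relative positions are unstable.

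The instability is not a drift among synchronous solutions. On a tree, the $w_i$ determine the value of $\phi$ on every edge, as one sees by removing leaves successively. Since $\phi$ is injective on $U$, the only $U$-cohesive synchronous solutions are the left translates of this one. So the synchronization theorem of [1] cannot hold for every neighborhood on which the gradient map is bijective.

## 6 Conclusion and Future Work

Local exponential consensus follows from two observations. With one agent pinned, connectivity makes the minimum of the potential non-degenerate. A multiple of the energy, added to the squared net force, then decays exponentially for both orders of the dynamics. Neither observation uses bi-invariance, compactness or the other critical points of $V$.

We have not optimized the rate or the basin in Theorem 2. It would also be of interest to find the largest neighborhoods for which Theorem 5 holds on a non-Abelian group.

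## References

1. R. Seshan, R. N. Banavar and A. D. Mahindrakar. A unified framework for consensus and synchronization on Lie groups admitting a bi-invariant metric. arXiv:2209.00345, 2022.
2. R. Seshan, R. N. Banavar and A. D. Mahindrakar. Geometric second-order Laplacian flow for consensus on Lie groups. *European Control Conference*, 2191–2195, 2022.
3. F. Bullo. *Lectures on Network Systems*, edition 1.6, 2022.
4. F. Dörfler and F. Bullo. Synchronization in complex networks of phase oscillators: A survey. *Automatica* 50:1539–1564, 2014.
5. A. Sarlette and R. Sepulchre. Consensus optimization on manifolds. *SIAM J. Control Optim.* 48:56–76, 2009.
6. R. Tron, B. Afsari and R. Vidal. Riemannian consensus for manifolds with bounded curvature. *IEEE Trans. Automat. Control* 58:921–934, 2013.
7. S.-Y. Ryoo. Asymptotic formation and orbital stability of phase-locked states in Kuramoto–Lohe type synchronization models on Lie groups. arXiv:2109.14761.
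8. L. DeVille. Synchronization and stability for quantum Kuramoto. arXiv:1803.06006.
9. A. B. Krishna, F. Khorrami and A. Tzes. A consensus algorithm for second-order systems evolving on Lie groups. arXiv:2508.17473.
10. L. Colombo, M. E. Eyrea Irazú, D. Martín de Diego, M. D. Sánchez and M. Zuccalli. Variational integrators for time-dependent Lagrangian systems on Lie groups. arXiv:2611.25313.
11. Q. Rebjock and N. Boumal. Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096.
12. V. Apidopoulos, N. Ginatta and S. Villa. Convergence rates for the Heavy-Ball continuous dynamics for non-convex optimization, under Polyak–Łojasiewicz condition. arXiv:2107.10123.
13. S. Kassing and S. Weissmann. Polyak's heavy ball method achieves accelerated local rate of convergence under Polyak–Łojasiewicz inequality. arXiv:2410.16849.
14. F. Taringoo. Synchronization on Lie groups: Coordination of blind agents. arXiv:1506.03150.
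15. A. Haraux and M. A. Jendoubi. Convergence of solutions of second-order gradient-like systems with analytic nonlinearities. *J. Differential Equations* 144:313–320, 1998.
16. F. Alvarez, H. Attouch, J. Bolte and P. Redont. A second-order gradient-like dissipative dynamical system with Hessian-driven damping. *J. Math. Pures Appl.* 81:747–779, 2002.
17. H. K. Khalil. *Nonlinear Systems*, 3rd edition, Chapter 4. Prentice Hall, 2002.
18. M. Shub. *Global Stability of Dynamical Systems*, Theorem III.7. Springer, 1987.
19. D. E. Koditschek. The application of total energy as a Lyapunov function for mechanical control systems. *Contemp. Math.* 97:131–157, 1989.
20. J. P. Williams. Spectra of products and numerical ranges. *J. Math. Anal. Appl.* 17:214–220, 1967.
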